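# The Sample Complexity of Supervised Learning of the Optimal Tikhonov Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito, Fornasier and Naumova showed that the map from a noisy datum to its optimal Tikhonov parameter can be learned when the noise is sub-gaussian and the solutions are sub-gaussian on an unknown $h$-dimensional subspace. Their rule estimates the subspace, and so needs at least $h$ examples. We determine how far this can be improved when the $n$ examples come with their solutions. For denoising at noise level $\sigma\le1$, the minimax root mean square error of the parameter, weighted to discount data of energy below $h$, is of order
$$\frac{\min\{n,h\}^{1/4}}{\sqrt n}+\sigma^2+\frac{\sigma}{\sqrt h}.$$
The upper bound assumes $n\ge3$ and $(\ln n)^3\le h$. The lower bound assumes that $h$ is large and that the ambient dimension is at least a large multiple of $h/\sigma^2$. The sampling term never exceeds $n^{-1/4}$, whatever the dimensions. For injective operators with effective noise level at most one, the same term controls the excess squared reconstruction error divided by $h$, up to noise terms and a factor doubly logarithmic in the condition number. An operator of large dimension and condition number $9$ shows that this term is necessary there too.

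**Keywords:** Tikhonov regularization, parameter choice rule, sub-gaussian vectors, minimax lower bounds, sample complexity.

## 1. Introduction

Suppose that $X\in\mathbb R^d$ is to be recovered from a datum $Y=AX+\sigma W\in\mathbb R^m$, where the matrix $A$ is known and $W$ is noise. Tikhonov regularization offers the candidates
$$Z^t=\arg\min_{z\in\mathbb R^d}\ t\|Az-Y\|^2+(1-t)\|z\|^2,\qquad t\in[0,1].$$
The best parameter $t^*$ minimizes $\|Z^t-X\|$, so it depends on the unknown solution. Classical rules replace $X$ by information on its smoothness or on the noise level (Engl et al., 1996).

De Vito, Fornasier and Naumova (2016) proposed to learn the map $Y\mapsto t^*$ from examples $(X_1,Y_1),\dots,(X_n,Y_n)$, assuming that the solutions lie in an unknown subspace of dimension $h$. Their rule applies principal component analysis to the $Y_i$ and does not use the $X_i$. Let $\lambda_{\min}$ be the least positive eigenvalue of the covariance of $AX$. For $A=I$, small $\sigma$ and $n\gtrsim d/\lambda_{\min}^2$, and under a small-ball condition on $X$, they prove at fixed confidence that
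$$|\hat t-t^*|\lesssim\frac1{\lambda_{\min}}\Big(\sqrt{\frac dn}+\sigma^2\Big)+\sigma\ln(e/\sigma)\sqrt h .$$
For general $A$ they bound the excess reconstruction error, with the condition number multiplying every term.

Related work falls into three groups.

- De Vito, Kereta and Naumova (2018) sharpen the subspace estimate. For isotropic noise, the dependence of the sample size on the dimensions drops to $h+\sigma^2m$.
- Chirinos-Rodríguez et al. (2023) learn one parameter, and Alberti et al. (2021) one quadratic regularizer, to be used for all data. Their benchmarks do not adapt to the individual datum as $t^*$ does.
- Kadkhodaie et al. (2026) and Shen (2026) study estimation of the noise level from one datum when the signal law is known. Shen obtains minimax rates and leaves the case of a learned signal law open.

We know of no published guarantee for learning $t^*$ in this class with $n\ll h$, and of no matching lower bound. This paper provides both. Put
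$$\delta=\frac{\min\{n,h\}^{1/4}}{\sqrt n},\qquad \omega(Y)=\min\Big\{1,\frac{\|Y\|^2}{h}\Big\}.\tag{1}$$
The weight $\omega$ takes the place of the small-ball condition. It is of order one when the datum has the natural energy $h$. For $A=I$ and $\sigma\le1$, Theorems 5 and 8 give
$$\inf_{\text{rules}}\ \sup_{\text{models}}\ \mathbb E\big[\omega(Y)^2(\hat t-t^*)^2\big]^{1/2}\asymp\delta+\sigma^2+\frac\sigma{\sqrt h},\tag{2}$$
provided that $n\ge3$, $(\ln n)^3\le h$, $h\ge C_0$ and $\sigma^2d\ge C_0h$, with $C_0$ absolute. The last condition allows the noise to carry as much energy as the signal. In this range, the number of solved examples needed for an accuracy $\varepsilon$ well above the noise terms is
$$n\asymp\min\{\varepsilon^{-4},\ \sqrt h\,\varepsilon^{-2}\}.$$
So the parameter can be learned long before the subspace can, and no spectral gap is needed.

For general injective $A$ and effective noise level at most one, Theorem 4 bounds the excess squared error by $h\delta$ plus noise terms, times the double logarithm of the condition number. Theorem 9 shows that $h\delta$ cannot be improved in large dimension.

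The upper bounds use squared correlations with training signals as features. Using kernel values as features is an idea of Balcan et al. (2006). What matters here is that the kernel $\langle x,y\rangle^2$ has size $h^2$ on the diagonal but only $h$ at independent arguments, and the diagonal never enters the analysis. The lower bounds use a random rotation and a moment-matching condition, in the spirit of Kong and Valiant (2018). They also mask a change of noise energy by a change of signal energy, as in Shen (2026).

Section 2 fixes the model and defines the rule. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open. Two appendices collect standard tools.

## 2. Setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $x\otimes y=xy^T$. For a random vector $\xi$, let $\Sigma_\xi=\mathbb E[\xi\otimes\xi]$ and
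$$\|\xi\|_{\psi_2}=\sup_{\|v\|=1}\ \sup_{q\ge1}\ q^{-1/2}\|\langle\xi,v\rangle\|_{L^q}.$$
A mixture of centered Gaussians with covariances at most $I$ has $\|\xi\|_{\psi_2}\le1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $C$ is an absolute constant that may change from line to line.

**Assumption 1.** In the problem $Y=AX+\sigma W$:

a) $A$ is injective, with singular values $1=\sigma_1\ge\dots\ge\sigma_d>0$ and right singular vectors $v_1,\dots,v_d$;

b) $\|X\|_{\psi_2}\le1$, and $\mathcal V=\operatorname{ran}\Sigma_X$ has dimension at most $h$;

c) $W$ is centered and independent of $X$, with $\|W\|_{\psi_2}\le1$, and $0<\sigma\le1$.

This is the assumption of De Vito et al. (2016), with upper bounds in place of equalities and with $\sigma$ rescaled. A *model* is a law of $(X,W)$ satisfying b) and c). A *rule* is a measurable function $\hat t\in[0,1]$ of the *data*, which consist of $Y$ and $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. A rule may depend on $A$, $h$ and $\sigma$, although ours does not use $\sigma$.

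Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The *effective noise level* is
$$\bar\sigma=\sigma\|\Pi A^\dagger\|\le\sigma/\sigma_d .$$
If the solutions involve only $v_1,\dots,v_j$, then $\bar\sigma\le\sigma/\sigma_j$.

### 2.1 Quantities that depend on the solution

Put $\tilde Y=A^\dagger Y=X+\eta$, where $\eta=\sigma A^\dagger W$. Then
$$Z^t=F_t\tilde Y,\qquad F_t=\sum_{i=1}^d\frac{t\sigma_i^2}{t\sigma_i^2+1-t}\,v_i\otimes v_i,$$
and
$$\|Z^t-X\|^2=\|Z^t\|^2-2\langle F_t\tilde Y,X\rangle+\|X\|^2.\tag{3}$$
Only the middle term has to be estimated, and its main part is the quadratic form $\langle F_tX,X\rangle$. If $A=I$ and $Y\neq0$, then $t^*$ is the point of $[0,1]$ nearest to $\langle X,Y\rangle/\|Y\|^2$.

### 2.2 Quantities computed from the examples

Let $n\ge3$. We take three disjoint batches of $N=\lfloor n/3\rfloor$ examples and set
$$p=\min\{1,4h/N\},\qquad\gamma=C_*Nph^2,$$
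where the absolute constant $C_*$ is fixed in Lemma 2.

Let $S$ be the span of the signals in the first batch, $P$ the orthogonal projection onto $S$, and $Q=I-P$. The rule has two variants:

- the *general variant*, with $Q'=I$ and $r=2$;
- the *denoising variant*, used only for $A=I$, with $Q'=Q$ and $r=4$.

Define
$$\Phi(x)=Q'x\otimes Qx,\qquad\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle=\langle Q'x,y\rangle\langle Qx,y\rangle .$$
The signals $X_1',\dots,X_N'$ of the second batch give the features
$$\phi(y)=\big(\kappa(X_j',y)\big)_{j\le N},\qquad\bar\phi(y)=\phi(y)\,\mathbf 1\{\|\phi(y)\|^2\le\gamma\}.$$
For a symmetric matrix $F$, let $\ell_F(x)=\langle Fx,x\rangle-\langle FPx,Px\rangle$. On the third batch we compute
$$\hat\beta_F=\arg\min_{\beta\in\mathbb R^N}\sum_i\big(\ell_F(X_i)-\langle\beta,\bar\phi(\tilde Y_i)\rangle\big)^2+\gamma\|\beta\|^2 .$$
The estimate of $\langle FX,X\rangle$ is
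$$\hat q(F)=\langle FP\tilde Y,P\tilde Y\rangle+\langle\hat\beta_F,\bar\phi(\tilde Y)\rangle ,$$
which is linear in $F$. Finally, $\hat t_n$ is the smallest minimizer on $[0,1]$ of
$$\|Z^t\|^2-2\hat q(F_t).\tag{4}$$

## 3. Error estimates

Up to and including Proposition 3, we assume $n\ge3$, $(\ln n)^3\le h$ and $\bar\sigma\le1$. Since $S\subset\mathcal V$, the estimate $\hat q(F)$ depends on $\tilde Y$ and the $\tilde Y_i$ only through their projections onto $\mathcal V$. In studying $\hat q(F)$ we may therefore replace $\eta$ by $\Pi\eta$, so that $\eta\in\mathcal V$ and $\|\eta\|_{\psi_2}\le\bar\sigma$.

**Lemma 1.** *With probability at least $1-e^{-h}$, the first batch satisfies*
$$\mathbb P[X\notin S\mid S]\le p.\tag{5}$$

**Proof.** We may assume $p=4h/N$. Let $S_i$ be the span of the first $i$ signals, $p_i=\mathbb P[X\notin S_i\mid S_i]$, and $I_i=\mathbf 1\{X_i\notin S_{i-1}\}$. Then
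$$\mathbb E[e^{-I_i}\mid X_1,\dots,X_{i-1}]=1-(1-e^{-1})p_{i-1}\le e^{-p_{i-1}/2},$$
so $\mathbb E\exp\sum_{i\le N}(p_{i-1}/2-I_i)\le1$. The $p_i$ are nonincreasing and $\sum_iI_i\le h$. Hence $\mathbb E\,e^{Np_N/2}\le e^h$, and Markov's inequality gives the claim. ∎

The next lemma shows that the kernel is small at independent arguments.

**Lemma 2.** *Condition on a first batch satisfying (5). If $C_*$ is large enough, there is a measurable set $\mathcal G\subset\mathcal V$ such that*

a) $\mathbb P[X\notin\mathcal G]\lesssim n^{-2}$;

b) $\mathbb E\,\kappa(x,\tilde Y)^2\lesssim(p+\bar\sigma^r)h^2$ *for all* $x\in\mathcal G$;

c) $\mathbb P[\|\phi(\tilde Y)\|^2>\gamma]\lesssim n^{-2}$.

**Proof.** Let $E=\{X\notin S\}$, and consider the deterministic seminorm $\nu(x)=\|\mathbf 1_E\langle X,x\rangle\|_{L^4}$ on $\mathcal V$. Let $G$ be a standard Gaussian vector in $\mathcal V$, independent of $X$.

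Proposition 13, applied to the Euclidean norm with $u=\sqrt{2\ln n}$, shows that $\|X\|^2$ and $\|\tilde Y\|^2$ are at most $Ch$, except with probability $O(n^{-2})$. By Cauchy–Schwarz, (11) and $p\ge1/n$,
$$\mathbb E\,\nu(G)^4=3\,\mathbb E[\mathbf 1_E\|X\|^4]\lesssim ph^2+h^2/n\lesssim ph^2 .$$
For a unit vector $x$, Hölder's inequality with $q=\ln n$ gives
$$\nu(x)^4\le p^{1-1/q}(4q)^2\lesssim p(\ln n)^2 .$$
We apply Proposition 13 again. For each $\xi\in\{X,QX,\tilde Y,Q\tilde Y\}$, except with probability $O(n^{-2})$,
$$\nu(\xi)\lesssim p^{1/4}(\sqrt h+\ln n)\lesssim p^{1/4}\sqrt h .$$
So, for a suitable absolute $C_1$, both $X$ and $\tilde Y$ belong with probability $1-O(n^{-2})$ to
$$\mathcal G=\{x\in\mathcal V:\ \|x\|^2\le C_1h,\ \ \nu(x)^4+\nu(Qx)^4\le C_1ph^2\}.$$
This proves a).

Fix $x\in\mathcal G$. Since $\kappa(x,X)$ vanishes outside $E$,
$$\mathbb E\,\kappa(x,X)^2\le\nu(Q'x)^2\,\nu(Qx)^2\le C_1ph^2.\tag{6}$$
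In the general variant, $\kappa(x,\tilde Y)-\kappa(x,X)$ is a sum of three products, each containing $\eta$ and of $L^2$ norm $O(\bar\sigma h)$. In the denoising variant, $0\le\kappa(x,\tilde Y)\le2\kappa(x,X)+2\langle Qx,\eta\rangle^2$, and the last term has $L^2$ norm $O(\bar\sigma^2h)$. This proves b).

For c), condition on $\tilde Y=x\in\mathcal G$. The variables $\zeta_j=\kappa(X_j',x)^2$ are independent, with mean at most $C_1ph^2$ by (6). By sub-gaussian tails and a union bound, all of them are at most $\tau=Ch^2(\ln n)^2$, except with probability $O(n^{-2})$. If $C_*\ge6C_1$, the Chernoff bound gives
$$\mathbb P\Big[\sum_j\min\{\zeta_j,\tau\}>\gamma\Big]\le2^{-\gamma/\tau}.$$
Since $Np=\min\{N,4h\}\gtrsim(\ln n)^3$, we have $\gamma/\tau\ge3\ln n$ for large $C_*$. This proves c). ∎

**Proposition 3.** *In the general variant, every symmetric $F$ satisfies*
$$\|\hat q(F)-\langle FX,X\rangle\|_{L^2}\lesssim\sqrt h\,\|\Pi F\Pi\|_{\rm HS}\,\big(\delta+\bar\sigma^2+\bar\sigma h^{-1/4}\big).$$
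*In the denoising variant, this holds for multiples $F$ of $I$, with $h^{-1/2}$ in place of $h^{-1/4}$.*

**Proof.** Both sides depend only on $\Pi F\Pi$ and are homogeneous in it, so assume $\|\Pi F\Pi\|_{\rm HS}=1$. On $\mathcal V$ we have $\ell_F(x)=\langle B,\Phi(x)\rangle$, with $B=(I+P)\Pi F\Pi$ in the general variant and $B=\Pi F\Pi$ in the denoising variant. In both cases $\|B\|_{\rm HS}\le2$. For any matrix $M$, the function $\langle M,\Phi(\cdot)\rangle$ is a quadratic form on $\mathcal V$ of Hilbert–Schmidt norm at most $\|M\|_{\rm HS}$, so Lemma 12 applies to it.

By (12), the first term of $\hat q(F)$ differs from $\langle FPX,PX\rangle$ by $O(\bar\sigma+\bar\sigma^2\sqrt h)$ in $L^2$. It remains to bound
$$\mathcal R=\mathbb E\big(\ell_F(X)-\langle\hat\beta_F,\bar\phi(\tilde Y)\rangle\big)^2,$$
where we condition on the first batch. If (5) fails, Lemma 15 with $\beta=0$ and (11) give $\mathcal R\lesssim h$. This case contributes $O(he^{-h})=O(h/n)$ overall, so assume (5).

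We first approximate $B$ by a weighted average of $\Phi(X)$. Let $T$ be the positive operator on matrices given by
$$TM=\mathbb E\big[\mathbf 1_{\mathcal G}(X)\langle M,\Phi(X)\rangle\,\Phi(X)\big].$$
For $\mu>0$ set
$$D=(T+\mu)^{-1}B,\qquad M=TD,\qquad b(x)=\mathbf 1_{\mathcal G}(x)\langle D,\Phi(x)\rangle .$$
Then $M=\mathbb E[b(X)\Phi(X)]$ and $B-M=\mu D$. The spectral theorem gives
$$\|M\|_{\rm HS}\le2,\qquad\|B-M\|_{\rm HS}\le2,\qquad\mathbb E\,b(X)^2=\langle D,TD\rangle\le1/\mu .$$

Now take $\beta_j=b(X_j')/N$. The difference $\ell_F(X)-\langle\beta,\phi(\tilde Y)\rangle$ is the sum of three terms.

1. The term $\langle B-M,\Phi(X)\rangle$ equals $\mu b(X)$ on $\{X\in\mathcal G\}$. On the complement we use Cauchy–Schwarz, (11) and Lemma 2a). Its mean square is $O(\mu+h/n)$.
2. The term $\langle M,\Phi(X)-\Phi(\tilde Y)\rangle$ has mean square $O(\bar\sigma^2+\bar\sigma^4h)$, by (12).
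3. Given $\tilde Y$, the term $\langle M,\Phi(\tilde Y)\rangle-\langle\beta,\phi(\tilde Y)\rangle$ is an average of $N$ independent centered variables. By Lemma 2b), its mean square is at most
$$\frac1N\,\mathbb E\big[b(X_1')^2\kappa(X_1',\tilde Y)^2\big]\lesssim\frac{(p+\bar\sigma^r)h^2}{N\mu}.$$

Replacing $\phi$ by $\bar\phi$ adds at most $\mathbb E[\ell_F(X)^2\mathbf 1\{\|\phi(\tilde Y)\|^2>\gamma\}]$ to the mean square. This is $O(h/n)$ by (11) and Lemma 2c). Moreover,
$$\frac\gamma N\,\mathbb E\|\beta\|^2\le\frac{C_*ph^2}{N\mu}.$$
We apply Lemma 15 conditionally on the second batch, average over that batch, and choose $\mu=h\sqrt{(p+\bar\sigma^r)/N}$. This gives
$$\frac{\mathcal R}h\lesssim\sqrt{\frac pN}+\frac{\bar\sigma^{r/2}}{\sqrt n}+\frac1n+\bar\sigma^4+\frac{\bar\sigma^2}h .$$
The first and third terms are $O(\delta^2)$. If $r=4$, the second is at most $\bar\sigma^4+1/n$. If $r=2$, it is at most $\delta^2+\bar\sigma^2/\sqrt h$: this is clear for $n\le h$, and follows from the arithmetic–geometric mean inequality for $n>h$. ∎

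We can now prove the upper bounds.

**Theorem 4.** *Under Assumption 1, let $n\ge3$, $(\ln n)^3\le h$ and $\bar\sigma\le1$. The general variant satisfies*
$$\frac1h\Big\|\,\|Z^{\hat t_n}-X\|^2-\|Z^{t^*}-X\|^2\Big\|_{L^2}\lesssim\ln\ln\frac{16}{\sigma_d}\cdot\big(\delta+\bar\sigma^2+\bar\sigma h^{-1/4}\big).$$

**Proof.** Let $\rho=\delta+\bar\sigma^2+\bar\sigma h^{-1/4}$ and $e(F)=\hat q(F)-\langle F\tilde Y,X\rangle$, now with the original noise $\eta$. By (3) and (4), the excess squared error is at most $4\sup_t|e(F_t)|$.

If $F=\sum_if_i\,v_i\otimes v_i$, independence of $X$ and $W$ gives
$$\mathbb E\langle F\eta,X\rangle^2\le4\sigma^2\sum_if_i^2\sigma_i^{-2}\|\Pi v_i\|^2 .$$
Also $\|\Pi F\Pi\|_{\rm HS}^2\le\sum_if_i^2\|\Pi v_i\|^2$. By Proposition 3,
$$\mathbb E\,e(F)^2\le\sum_iw_if_i^2,\qquad w_i=C\|\Pi v_i\|^2\big(h\rho^2+\sigma^2\sigma_i^{-2}\big).\tag{7}$$
Since $\sigma^2\|\Pi A^\dagger\|_{\rm HS}^2\le h\bar\sigma^2$, the total weight $w=\sum_iw_i$ is $O(h^2\rho^2)$.

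Put $u=\ln(t/(1-t))$ and write $e(u)$ for $e(F_t)$. The eigenvalues of $F_t$ are $f(u-u_i)$, where $f(x)=1/(1+e^{-x})$ and $u_i=2\ln(1/\sigma_i)$. Let $J\ge1$ be the least power of two with $J\ge u_d$. Since $e(-\infty)=0$,
$$\sup_u|e(u)|\le\int_{\mathbb R\setminus[0,J]}|e'(u)|\,du+\Big(\int_0^Je'(u)^2\,du\Big)^{1/2}+\max_{j=0,\dots,J}|e(j)-e(0)| .$$
By linearity, (7) and $0\le f'(x)\le e^{-|x|}$, the first two terms have $L^2$ norm $O(\sqrt w)$.

For the third term we use the Rademacher–Menshov argument. Each $f(\cdot-u_i)$ increases from $0$ to $1$. By (7), the squared increments of $e$ over any partition of $[0,J]$ therefore have total expectation at most $w$. Each $e(j)-e(0)$ is a sum of at most one increment from each of the $1+\log_2J$ dyadic partitions. So the maximum has $L^2$ norm at most $(1+\log_2J)\sqrt w$. ∎

**Theorem 5.** *Under Assumption 1, let $A=I$, $n\ge3$ and $(\ln n)^3\le h$. The denoising variant satisfies*
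$$\|\omega(Y)(\hat t_n-t^*)\|_{L^2}\lesssim\delta+\sigma^2+\sigma/\sqrt h .$$

**Proof.** If $Y\ne0$, then $\hat t_n$ is the point of $[0,1]$ nearest to $\hat q(I)/\|Y\|^2$. Hence
$$h\,\omega(Y)|\hat t_n-t^*|\le\big|\hat q(I)-\|X\|^2\big|+\sigma|\langle X,W\rangle| .$$
The last term has $L^2$ norm at most $2\sigma\sqrt h$, and Proposition 3 bounds the first. ∎

**Remark 6.** With $n^{-1/4}$ in place of $\delta$, both bounds are attainable for all $h$ and all $n\ge3$. If $(\ln n)^3>h$, set $\hat\beta_F=0$. Exchangeability gives $\mathbb P[X\notin S]\le h/(N+1)$. By Hölder's inequality and (11),
$$\mathbb E\,\ell_F(X)^2\lesssim(h/n)^{3/4}h\|\Pi F\Pi\|_{\rm HS}^2\lesssim n^{-1/2}h\|\Pi F\Pi\|_{\rm HS}^2,$$
and the rest of the argument is unchanged.

## 4. Hard examples

### 4.1 Two types of signal that cannot be told apart

We construct a model with two types of signal whose energies differ by a fraction of order $\epsilon$. The noise hides this difference in $\|Y\|^2$. The correlations of $Y$ with the training signals reveal it only at order $\epsilon^2$, so detecting it takes about $\epsilon^{-4}$ examples.

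**Proposition 7.** *There is an absolute constant $C_0$ with the following property. Let $A=I$, $n\ge1$, $h\ge C_0$ and*
$$d\ge C_0h\max\{\sigma^{-2},\min\{n,h\}^{1/4}\}.\tag{8}$$
*Then there are numbers $\Theta\asymp h$ and $\Delta\asymp h\min\{n,h\}^{-1/4}$ with $\Delta\le\Theta/50$, a random model, and events $\Omega_s$ for $s=\pm1$, such that:*

a) $\mathbb P[\Omega_s]\gtrsim\min\{n,h\}/n$;

b) *the laws of the data given $\Omega_1$ and given $\Omega_{-1}$ are within $1/2$ in total variation;*

c) *given $\Omega_s$, the variable $\|Y\|^2$ has mean $2\Theta$, the variables $\langle X,Y\rangle$ and $\|X\|^2$ have mean $\Theta+s\Delta$, and all three have variance $O(h)$;*

d) *if $n\le h^{2/3}$, then $\lambda_{\min}\gtrsim1$.*

**Proof.** Let $c\le1/100$ be a small positive constant. The implied constants in Steps 2–4 do not depend on $c$, and $C_0$ is chosen after $c$. Set
$$k=\lfloor h/3\rfloor,\quad\pi=\min\{1,c^2k/n\},\quad\bar n=2n\pi,\quad\epsilon=c\,\bar n^{-1/4},\quad\lambda=\min\{2c,\ \epsilon\sqrt{k/\bar n}\}.$$
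For large $C_0$ we have
$$2\le\bar n\le2c^2k,\qquad\lambda\ge2\epsilon,\qquad k/d\le\min\{c^2,\sigma^2,\bar n^{-1/4}\}.\tag{9}$$

*Step 1: the model.* Define $\Theta=(\tfrac12+\lambda)k$, $\Delta=(1-2\lambda)\epsilon k$ and
$$a_1(s)=\tfrac12-2\lambda\epsilon s,\qquad a_2(s)=\lambda+\epsilon s,\qquad b(s)=(\Theta-s\Delta)/d .$$
Note that $k(a_1(s)+a_2(s))=\Theta+s\Delta$.

Fix orthogonal $k$-dimensional subspaces $\mathcal V_1,\mathcal V_2$. Take the following independent variables: standard Gaussian vectors $G_1\in\mathcal V_1$, $G_2\in\mathcal V_2$ and $G\in\mathbb R^d$, two fair signs $s',s''$, and a Bernoulli variable $\zeta$ of mean $\pi$. Put
$$X=\zeta\big(\sqrt{a_1(s')}\,G_1+\sqrt{a_2(s')}\,G_2\big),\qquad\sigma W=\sqrt{b(s'')}\,G .$$
Assumption 1 holds because $0<a_j\le1$ and $0<b\le k/d\le\sigma^2$. The random model is the image of this one under an independent Haar orthogonal matrix $U$. In the rest of the proof, all vectors are taken before rotation.

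Let $M$ be the number of training examples with $\zeta=1$. Let $\Gamma_j$ be the $M\times M$ Gram matrix of their vectors $G_j$. By Markov's inequality and Proposition 14a), the event
$$\mathcal T=\{M\le\bar n,\ \ \|\Gamma_j-kI\|\le C\sqrt{\bar nk}\ \text{ for }j=1,2\}$$
has probability at least $1/4$. Let $\Omega_s=\mathcal T\cap\{\zeta=1,\ s'=s''=s\}$, where $\zeta,s',s''$ belong to the new datum. Then $\mathbb P[\Omega_s]\ge\pi/16$, which gives a).

Given $\Omega_s$, the vector $Y$ is centered Gaussian, with variance $a_j(s)+b(s)$ on $\mathcal V_j$ and $b(s)$ on $(\mathcal V_1\oplus\mathcal V_2)^\perp$. Its covariance has trace $2\Theta$ and bounded norm, and c) follows by direct computation. If $n\le h^{2/3}$, then $\pi=1$ and
$$\lambda_{\min}=\lambda=\min\{2c,\ c\sqrt k\,(2n)^{-3/4}\}\gtrsim c,$$
which gives d).

*Step 2: reduction to inner products.* To prove b), condition on the variables that generate the training signals, and assume that $\mathcal T$ holds. The training noises are rotation invariant, so after rotation they are independent of $U$ and of the new datum. Two tuples with the same Gram matrix differ by an orthogonal map, so they have the same law after rotation by $U$. Therefore the data are obtained, by a randomization not depending on $s$, from the pair $(\xi,\|Y\|^2)$. Here $\xi\in\mathbb R^M$ lists the inner products of $Y$ with the nonzero training signals.

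*Step 3: the vector $\xi$.* Assume $M\ge1$, since otherwise there is nothing to compare. Let $D_j$ be the diagonal matrix of the values of $a_j$ for the nonzero training signals, and let $K_j=D_j^{1/2}\Gamma_jD_j^{1/2}$. Given $\Omega_s$, the vector $\xi$ is centered Gaussian with covariance
$$\Sigma_s=(a_1(s)+b(s))K_1+(a_2(s)+b(s))K_2 .$$
On $\mathcal T$,
$$\|K_1-\tfrac k2I\|\lesssim\lambda\epsilon k+\sqrt{\bar nk},\qquad\|K_2-\lambda kI\|\lesssim\epsilon k+\lambda\sqrt{\bar nk}.$$
In particular $\Sigma_s\succeq(k/8)I$ for small $c$. The leading terms cancel in $K_2-2\lambda K_1$. Since $\lambda\sqrt{\bar nk}\le\epsilon k$, this matrix has norm $O(\epsilon k)$. Consequently
$$\Sigma_1-\Sigma_{-1}=2\epsilon(K_2-2\lambda K_1)-\frac{2\Delta}d(K_1+K_2)$$
has norm $O(k\epsilon(\epsilon+k/d))$. By Proposition 14b) and (9), the total variation distance between the two laws of $\xi$ is
$$O\big(\sqrt{\bar n}\,\epsilon(\epsilon+k/d)\big)=O(c).$$

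*Step 4: the norm.* Choose a $(k-M)$-dimensional subspace of $\mathcal V_1$ orthogonal to the training signals. Write $Y=Y'+Y''$, where $Y'$ is the projection onto this subspace. Given $\Omega_s$, the two parts are independent, and $\xi$ is a function of $Y''$. By (9), the variable $R=\|Y''\|^2-\mathbb E\|Y''\|^2$ satisfies
$$\mathbb ER^2\lesssim M+c^2k+k^2/d\lesssim c^2k .$$
Moreover,
$$\|Y\|^2=2\Theta+R+(a_1(s)+b(s))\big(\chi^2_{k-M}-(k-M)\big),$$
where the chi-square variable is independent of $Y''$. The last term has variance $(1+O(c))k/2$. By Proposition 14b) and c), the law of $\|Y\|^2$ given $Y''$ is within $O(c+|R|/\sqrt k)+o(1)$ of $\mathcal N(2\Theta,k/2)$, where $o(1)\to0$ uniformly as $k\to\infty$.

So, for either sign, replacing $\|Y\|^2$ by an independent $\mathcal N(2\Theta,k/2)$ variable changes the law of $(\xi,\|Y\|^2)$ by $O(c)+o(1)$. Together with Step 3, this proves b) for small $c$ and large $C_0$. ∎

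By b), for every $\{\pm1\}$-valued function $\hat s$ of the data there is a sign $s$ with
$$\mathbb P[\hat s=-s\mid\Omega_s]\ge1/4.\tag{10}$$
We also note that $\mathbb P[\Omega_s]^{1/2}\Delta\gtrsim h\delta$, and that $\Delta\gtrsim h^{3/4}$ dominates $\sqrt h$ for large $h$. In the next two theorems, $C_0$ is enlarged if necessary.

### 4.2 The case $A=I$

**Theorem 8.** *Let $A=I$, $n\ge1$, $0<\sigma\le1$, $h\ge C_0$ and $\sigma^2d\ge C_0h$. For every rule $\hat t$ there is a model with*
$$\|\omega(Y)(\hat t-t^*)\|_{L^2}\gtrsim\delta+\sigma^2+\sigma/\sqrt h .$$
*If $n\le h^{2/3}$, the model can be chosen with $\lambda_{\min}\gtrsim1$.*

**Proof.** We begin with the noise terms. Let $v=\sigma^2/2$. Take independent standard Gaussian vectors $G,G'$ in a fixed $h$-dimensional subspace, and independent fair bits $i,j\in\{0,1\}$. Put
$$X=\sqrt{1-iv}\,G,\qquad\sigma W=\sqrt{jv}\,G'.$$
This model has $\lambda_{\min}\ge1/2$. Given $i=j$, the datum $Y$ is standard Gaussian in the subspace, and the data are independent of the common bit.

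If $i=j=0$, then $t^*=1$. If $i=j=1$, then given the data,
$$\langle X,Y\rangle/\|Y\|^2\sim\mathcal N\big(1-v,\ v(1-v)/\|Y\|^2\big).$$
When $h/2\le\|Y\|^2\le2h$, this gives $t^*\le1-\theta$ with probability at least $0.15$, where $\theta=v+\sqrt{v/(4h)}\le1$. So with probability bounded below, $\omega(Y)\ge1/2$ and $|\hat t-t^*|\ge\theta/2$. This proves the lower bound $\sigma^2+\sigma/\sqrt h$, and settles the case $\sigma^2\ge\delta$.

If $\sigma^2<\delta$, then $\sigma^{-2}>\delta^{-1}\ge\min\{n,h\}^{1/4}$, so (8) holds. In the random model of Proposition 7, let $\hat s=1$ if $\hat t>1/2$ and $\hat s=-1$ otherwise. Take $s$ as in (10). By c) and Chebyshev's inequality, with probability at least $7/8$ given $\Omega_s$,
$$\omega(Y)\gtrsim1,\qquad t^*=\frac12+\frac{s\Delta}{2\Theta}+O(h^{-1/2}).$$
Hence $\omega(Y)|\hat t-t^*|\gtrsim\Delta/h$ with probability at least $\mathbb P[\Omega_s]/8$. This holds on average over $U$, and therefore for some fixed $U$. For that model the $L^2$ norm is at least of order $\delta$. The worse of the two models gives the claim. ∎

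Theorems 5 and 8 together prove (2).

### 4.3 An operator with two singular values

For $A=I$ and $t^*\in(0,1)$, the excess squared error equals $\|Y\|^2(\hat t-t^*)^2$. One might therefore hope to replace $\delta$ by $\delta^2$ in Theorem 4. This fails, because the error curve can have two distant minima of nearly equal depth.

**Theorem 9.** *Let $n\ge1$, $0<\sigma\le1$ and $h\ge C_0$, and assume (8). Let $A$ be the $d\times d$ diagonal matrix whose first $\lceil d/2\rceil$ entries are $1$ and whose other entries are $1/9$. For every rule $\hat t$ there is a model with*
$$\Big\|\,\|Z^{\hat t}-X\|^2-\|Z^{t^*}-X\|^2\Big\|_{L^2}\gtrsim h\delta,\qquad\Big\|\,\|Z^{\hat t}-X\|-\|Z^{t^*}-X\|\,\Big\|_{L^2}\gtrsim\sqrt h\,\delta .$$
*If $n\le h^{2/3}$, the model can be chosen with $\lambda_{\min}\gtrsim1$.*

**Proof.** On the first block of coordinates, use the random model of Proposition 7. On the second block, of dimension $d'=\lfloor d/2\rfloor$, take an independent Gaussian signal with variance $\Theta/k$ on a $k$-dimensional subspace, and independent noise $\mathcal N(0,\frac{\Theta}{81d'}I)$. Assumption 1 holds, as the rank is $3k\le h$. Properties a), b) and d) of Proposition 7 persist.

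On the second block, $\|\tilde Y\|^2$ has mean $2\Theta$, while $\langle X,\tilde Y\rangle$ and $\|X\|^2$ have mean $\Theta$. All three have variance $O(h)$.

With $\alpha=(1-t)/t\in[0,\infty]$, the eigenvalues of $F_t$ on the two blocks are
$$f_1(\alpha)=\frac1{1+\alpha},\qquad f_2(\alpha)=\frac1{1+81\alpha}.$$
Put
$$\Lambda=(f_1-\tfrac12)^2+(f_2-\tfrac12)^2,\qquad\Psi_s=2\Theta\Lambda-2s\Delta f_1 .$$
By (3) and Chebyshev's inequality, with probability at least $7/8$ given $\Omega_s$, we have for all $t$
$$\|Z^t-X\|^2=\|X\|^2-\Theta+\Psi_s(\alpha)+O(\sqrt h),\qquad\|Z^t-X\|\lesssim\sqrt h .$$

The reflection $\alpha\mapsto1/(81\alpha)$ sends $(f_1,f_2)$ to $(1-f_2,1-f_1)$, so it preserves $\Lambda$. At its fixed point, $\Lambda(1/9)=0.32$, whereas $\Lambda(1)<0.25$. Fix an absolute constant $\theta>1$ such that $\Lambda\ge0.3$ on $\mathcal I=[1/(9\theta),\theta/9]$.

Let $\hat\alpha$ correspond to $\hat t$. Put $\hat s=1$ if $\hat\alpha<1/9$ and $\hat s=-1$ otherwise, and take $s$ as in (10). Suppose that $\hat s=-s$.

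- If $\hat\alpha\in\mathcal I$, then $\Psi_s(\hat\alpha)-\Psi_s(1)\ge0.1\,\Theta-2\Delta\ge3\Delta$.
- If $\hat\alpha\notin\mathcal I$, then reflecting $\hat\alpha$ leaves $\Lambda$ unchanged and increases $sf_1$ by at least $f_1(1/(9\theta))-f_1(\theta/9)>0$. This lowers $\Psi_s$ by at least a constant multiple of $\Delta$.

So, with probability at least $\mathbb P[\Omega_s]/8$, the excess squared error is at least of order $\Delta$ and the excess error is at least of order $\Delta/\sqrt h$. Fixing a suitable $U$ gives both bounds. ∎

**Remark 10.** In this example $\bar\sigma\le9\sigma$. Hence Theorems 4 and 9 match up to constants whenever both apply and $\sigma^2+\sigma h^{-1/4}\lesssim\delta$.

**Remark 11.** Known Wishart asymptotics show that a rule which ignores the $X_i$ cannot have a sample size independent of $h$. Let $k=\lfloor h/4\rfloor$ and $\sigma^2\ge k/d$, and compare two randomly rotated Gaussian models with $A=I$:

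- signal variance $1/2$ on $4k$ dimensions and no noise, so that $t^*=1$;
- signal variance $1$ on $k$ dimensions and noise $\mathcal N(0,\frac kdI)$, so that $t^*\to1/2$ in probability as $h\to\infty$.

Suppose $n^3/h\to0$ and $nh/d\to0$. By Jiang and Li (2015) and Bubeck et al. (2016), applied to each Wishart summand, the Gram matrix of $Y_1,\dots,Y_n,Y$ is in both models within $o(1)$ in total variation of $2kI+\sqrt k\,\mathrm{GOE}$. So every such rule has $\mathbb E|\hat t-t^*|\ge1/4-o(1)$ in one of the two models.

## 5. Conclusions and open questions

With solved examples, learning the optimal Tikhonov parameter is much easier than learning the subspace of solutions. In the range covered by (2), the sampling error is of order $n^{-1/4}$ up to $n\asymp h$, and of order $h^{1/4}n^{-1/2}$ beyond.

Three questions remain. First, our hard models have $\lambda_{\min}\gtrsim1$ only for $n\lesssim h^{2/3}$, and we have not determined the rate for larger $n$ under a fixed spectral gap. Second, we do not know whether the double logarithm or the noise terms in Theorem 4 are optimal. Third, the exact rate for denoising is open when $\sigma^2d\ll h$ or $(\ln n)^3\gg h$.

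## Appendix A. Sub-gaussian and Gaussian vectors

**Lemma 12.** *Let $B$ be a linear map on a space $\mathcal V$ of dimension at most $h$. Let $X,\eta\in\mathcal V$ be independent, with $\|X\|_{\psi_2}\le1$ and $\|\eta\|_{\psi_2}\le\bar\sigma$. For $q\ge1$,*
$$\|\langle BX,X\rangle\|_{L^q}\le2q\sqrt h\,\|B\|_{\rm HS},\tag{11}$$
$$\|\langle B(X+\eta),X+\eta\rangle-\langle BX,X\rangle\|_{L^2}\lesssim(\bar\sigma+\bar\sigma^2\sqrt h)\|B\|_{\rm HS}.\tag{12}$$

**Proof.** For unit vectors $u,v$, Cauchy–Schwarz gives $\|\langle X,u\rangle\langle X,v\rangle\|_{L^q}\le2q$. The singular values of $B$ sum to at most $\sqrt h\|B\|_{\rm HS}$, which proves (11). The difference in (12) equals $\langle(B+B^T)X,\eta\rangle+\langle B\eta,\eta\rangle$. The first term has mean square at most $16\bar\sigma^2\|B\|_{\rm HS}^2$, since $\Sigma_X\preceq2I$ and $\Sigma_\eta\preceq2\bar\sigma^2I$. The second is bounded by (11) after rescaling. ∎

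The next statement is the tail form of Talagrand's comparison theorem (see Liaw et al., 2017, Theorem 4.1), applied to the process $\langle\xi,w\rangle$ indexed by the dual unit ball of $\nu$.

**Proposition 13.** *Let $\nu$ be a seminorm on a Euclidean space, $G$ a standard Gaussian vector, and $\xi$ a random vector with $\|\xi\|_{\psi_2}\le2$. For $u>0$, with probability at least $1-2e^{-u^2}$,*
$$\nu(\xi)\lesssim\mathbb E\,\nu(G)+u\max_{\|x\|=1}\nu(x).$$

**Proposition 14.**

a) *The Gram matrix $\Gamma$ of $M\le k$ independent standard Gaussian vectors in $\mathbb R^k$ satisfies $\|\Gamma-kI\|\lesssim\sqrt{Mk}$ with probability at least $3/4$.*

b) *For positive definite $\Sigma,\Sigma'$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(x,\Sigma')$ is at most of order*
$$\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{\rm HS}+\|\Sigma^{-1/2}x\| .$$

c) *The total variation distance between $\chi^2_k$ and $\mathcal N(k,2k)$ tends to zero as $k\to\infty$.*

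For a), see Vershynin (2012, Corollary 5.35). For b), see Devroye et al. (2018). Part c) follows from Stirling's formula and Scheffé's lemma.

## Appendix B. A leave-one-out bound for ridge regression

The following argument is standard; compare Zhang (2003).

**Lemma 15.** *Let $(\phi_i,\ell_i)$, $i\le N+1$, be independent copies of $(\phi,\ell)$, with $\|\phi\|^2\le\gamma$ and $\mathbb E\ell^2<\infty$. Let $\hat\beta$ minimize $\sum_{i\le N}(\ell_i-\langle\beta,\phi_i\rangle)^2+\gamma\|\beta\|^2$. For every fixed $\beta$,*
$$\mathbb E\big(\ell_{N+1}-\langle\hat\beta,\phi_{N+1}\rangle\big)^2\le4\,\mathbb E\big(\ell-\langle\beta,\phi\rangle\big)^2+\frac{4\gamma\|\beta\|^2}{N+1}.$$

**Proof.** Let $\tilde\beta$ be the minimizer for all $N+1$ points, and let $H=\gamma I+\sum_{i\le N}\phi_i\otimes\phi_i$. The Sherman–Morrison formula gives
$$\ell_{N+1}-\langle\hat\beta,\phi_{N+1}\rangle=\big(1+\langle H^{-1}\phi_{N+1},\phi_{N+1}\rangle\big)\big(\ell_{N+1}-\langle\tilde\beta,\phi_{N+1}\rangle\big).$$
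The first factor is at most $2$. By exchangeability, the mean square of the second factor equals the expected average squared residual of $\tilde\beta$. By minimality, the sum of these squared residuals is at most $\sum_{i\le N+1}(\ell_i-\langle\beta,\phi_i\rangle)^2+\gamma\|\beta\|^2$. ∎
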